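\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,dsfont,times,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathds{1}}
\newcommand{\hmu}{\widehat{\mu}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\par\medskip\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}

\title{An entropy test for the bounded regret of Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{BL13} showed that a version of Thompson Sampling has regret bounded uniformly in time when both the optimal mean and a lower bound on the gaps are known. We ask which priors keep this property when only the optimal mean is known, and we answer the question for Gaussian rewards and arbitrarily dependent arms. If $F$ is the distribution function of the smallest gap under the prior, then the regret is bounded at almost every instance if and only if $\int_0^1 \delta^{-3}F(\delta)\log(e+\delta^2/F(\delta))\,d\delta<\infty$. The logarithm is an entropy term, and inflating the variance can remove it. When the test fails we find the order of growth of the regret, with the exact constant for priors of the form used by Bubeck and Liu. A flat prior gives exactly half of the Lai--Robbins rate. We also prove a zero-one law which decides whether Thompson Sampling stops exploring without any assumption on the optimal mean, and a prior-free bound of order $K/\epsilon$ on its Bayesian regret when the optimal mean is known and the gaps are at least $\epsilon$.
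\end{abstract}

\section{Introduction}
We work with the following Bayesian bandit. Let $\Theta$ be the set of vectors in $[0,1]^K$, $K\ge2$, with a unique largest coordinate, and let $\theta$ be drawn from a prior $\pi$ on $\Theta$. Given $\theta$, the rewards $X_{i,s}\sim\cN(\theta_i,1)$ are independent, and the $s^{th}$ pull of arm $i$ returns $X_{i,s}$. We write $\hmu_{i,s}$ for the average of $X_{i,1},\dots,X_{i,s}$ (with $\hmu_{i,0}=0$), $i^*$ for the best arm, $\Delta_i=\theta_{i^*}-\theta_i$ for the gaps, and $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$. Let $\Theta_i=\{i^*=i\}$. We assume that $\pi(\Theta_i)>0$ for all $i$, since an arm which is never the best can be deleted.

Let $\cF_t$ be the history before round $t$ and $\pi_t$ the corresponding posterior. Thompson Sampling \citep{Tho33} draws $\theta^{(t)}$ from $\pi_t$ and pulls $I_t=i^*(\theta^{(t)})$, so that arm $i$ is chosen with probability $p_t(i)=\pi_t(\Theta_i)$. Denote by $T_i(n)$ the number of pulls of arm $i$ in the first $n$ rounds, and by $N_n=n-T_{i^*}(n)$ the number of mistakes. The individual regret and the Bayesian regret are
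$$R_n(\theta)=\sum_{i}\Delta_i\,\E_\theta T_i(n),\qquad \mathrm{BR}_n=\int R_n(\theta)\,d\pi(\theta).$$
Expectations without a subscript include the draw of $\theta$, and ``almost every $\theta$'' refers to $\pi$.

\medskip
Without prior knowledge, the best uniformly attainable rate is $\sum_{i\ne i^*}2\log(n)/\Delta_i$ \citep{LR85}. We say that the {\em optimal mean is known} if $\theta_{i^*}$ is almost surely equal to a constant $\mu^*$. If in addition $\Delta_{\min}\ge\epsilon>0$ almost surely, we are in the BPR setting of \citet{BPR13}. For that setting \citet{BL13} derived Thompson Sampling from what we call a {\em planted prior}: arm $i$ is the best with probability $w_i$, its mean is then $\mu^*$, and every other arm $l$ independently draws its gap from a law $\lambda_l$. They took a flat $\lambda_l$ above $\epsilon$, inflated the variance to $3/2$ for the sake of the analysis, and obtained a regret of order $\sum_{i\ne i^*}(1+\log(\Delta_i/\epsilon))/\Delta_i$ for all $n$.

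However, bounded regret does not require $\epsilon$. Specially designed policies achieve it from $\mu^*$ alone, see \citet{LR84} and [Appendix C, \citet{GMS19}]. It is therefore natural to ask what Thompson Sampling needs in place of $\epsilon$. {\em How much mass can the prior put on small gaps before the regret becomes unbounded, and how fast does the regret then grow?} We have not found this question in the literature. \citet{GMM14} give logarithmic high-probability bounds for finitely supported priors, \citet{LL16} study the sensitivity to the prior mass of the true instance, and \citet{KO20} prove convergence to the best arm for general priors. \citet{LM14} study bounded regret in structured bandits with an optimistic algorithm. \citet{SV26} show that Thompson Sampling is within a factor $2$ of the best policy in expected mistakes, but they need independent arms, which rules out a known optimal mean in our setting.

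\medskip
Our main contribution is an answer for every prior with a known optimal mean. In Section \ref{sec:rate} we attach to the prior an explicit {\em effective horizon} $\Psi_j(n)$ and show that at almost every instance the regret grows like $\log\Psi_{i^*}(n)$. For planted priors the Lai--Robbins formula holds exactly, with $n$ replaced by $\Psi_{i^*}(n)$. In Section \ref{sec:test} we deduce that the regret is bounded at almost every instance if and only if $F(\delta)=\pi(\Delta_{\min}\le\delta)$ satisfies
\begin{equation}\label{eq:test}
\int_0^1\frac{F(\delta)}{\delta^3}\,\log\left(e+\frac{\delta^2}{F(\delta)}\right)d\delta<\infty .
\end{equation}
Here and below $0\cdot\log\infty=0$. Without the logarithm, \eqref{eq:test} would say that $\E\Delta_{\min}^{-2}<\infty$. For planted priors we show that this weaker condition suffices as soon as the variance is inflated. Thus for some priors the inflation in \citet{BL13} makes the difference between bounded and unbounded regret.

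The analysis goes through two further results. Section \ref{sec:01} gives a necessary and sufficient condition for Thompson Sampling to make finitely many mistakes under an arbitrary prior on $\Theta$. Section \ref{sec:bpr} shows that the bound of \citet{BL13} holds on average for every prior in the BPR setting, with no inflation. Our lower bounds are specific to Gaussian rewards. The upper bounds of Sections \ref{sec:bpr} and \ref{sec:rate} use only $\E_\theta e^{u(X_{i,s}-\theta_i)}\le e^{u^2/2}$, so they hold for exact Thompson Sampling with a prior over any such reward distributions.

\section{A zero-one law for Thompson Sampling with an arbitrary prior}\label{sec:01}
The optimal mean need not be known in this section. Define
$$h_j(s,z)=\frac{\int_{\Theta\setminus\Theta_j}e^{-s(y_j-z)^2/2}\,d\pi(y)}{\int_{\Theta}e^{-s(y_j-z)^2/2}\,d\pi(y)},\qquad H_{j,n}=\sum_{s=0}^{n-1}h_j(s,\hmu_{j,s}).$$
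Thus $h_j(s,\hmu_{j,s})$ is the probability that arm $j$ is not the best, given only its own first $s$ rewards.

\begin{theorem}\label{th:01}
For almost every $\theta$ the following holds $\P_\theta$-almost surely, with $j=i^*(\theta)$. If
\begin{equation}\label{eq:series}
\sum_{k\ge0}\E_{Z\sim\cN(0,1)}\min\left\{1,\;4^k\,h_j\big(4^k,\theta_j+2^{-k}Z\big)\right\}<\infty,
\end{equation}
then $N_\infty$ and $H_{j,\infty}$ are finite. Otherwise both are infinite, and
$$\liminf_{n\to\infty}\frac{N_n}{\log H_{j,n}}\ge2,\qquad\limsup_{n\to\infty}\frac{T_i(n)}{\log H_{j,n}}\le\frac{2}{\Delta_i^2}\quad\text{for all }i\ne j .$$
For a planted prior the last ratio converges to $2/\Delta_i^2$.
\end{theorem}

Condition \eqref{eq:series} involves the prior only through the joint law of $\theta_j$ and $\one\{i^*=j\}$, and it does not involve the gaps of the true instance. For independent Gaussian priors a strong law with $\log n$ in place of $\log H_{j,n}$ was proved by \citet{FG22}. The idea of charging suboptimal pulls to pulls of the best arm, used in Step 2, comes from \citet{AG13} and \citet{BL13}.

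\begin{proof}
Fix $j$ and write $h_s=h_j(s,\hmu_{j,s})$, $H_n=H_{j,n}$ and $N_t=t-T_j(t)$. We work under the joint law, and pathwise claims are made almost surely on $\{i^*=j\}$, which suffices by Fubini's theorem. Throughout, $\rho\in(0,1/10)$ is an arbitrary rational. The letter $C$ denotes a positive and finite random variable which may depend on $\rho$ but not on time, and may change from line to line. In formulas about round $t$ we abbreviate $T_i=T_i(t-1)$.

\step{Step 1: comparison with the one-armed posterior.}
Let $\nu_s$ be the law of $\theta$ given $X_{j,1},\dots,X_{j,s}$, so that $h_s=\nu_s(\Theta\setminus\Theta_j)$. By Bayes' rule,
$$d\pi_t(y)=\frac{g_t(y)}{D_t}\,d\nu_{T_j}(y),\qquad g_t(y)=\exp\Big(-\frac12\sum_{i\ne j}T_i\,(y_i-\hmu_{i,T_i})^2\Big),$$
with a normalizing constant $D_t\le1$. The law of large numbers gives $g_t\ge C^{-1}e^{-(1/2+\rho)N_{t-1}}$ on $[0,1]^K$. Hence, whatever policy is used,
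\begin{equation}\label{eq:low}
1-\pi_t(\Theta_j)\ge C^{-1}h_{T_j}\,e^{-(1/2+\rho)N_{t-1}} .
\end{equation}

Along any filtration, the posterior probability of a fixed set $U$ has a positive infimum almost surely on $\{\theta\in U\}$. Indeed if $\tau$ is the first time that it falls below $r$, then $\P(\theta\in U,\tau<\infty)\le r$. This has two consequences. First $\inf_tp_t(j)>0$, and so $\liminf_t T_j(t)/t>0$ by the strong law for martingales. Second $\inf_s\nu_s(U)>0$ for every rational box $U$ containing $\theta$. On such a box with sides at most $\sqrt{\rho/2}$ one has $\frac12(y_i-\hmu_{i,s})^2\le\rho/2+(\hmu_{i,s}-\theta_i)^2$, and therefore
\begin{equation}\label{eq:D}
D_t\ge C^{-1}e^{-\rho N_{t-1}} .
\end{equation}

Next, for $r>0$ and as soon as $|\hmu_{j,s}-\theta_j|\le r/8$,
$$\nu_s(y_j<\theta_j-r)\le\frac{e^{-s(7r/8)^2/2}}{\pi(|y_j-\theta_j|\le r/8)\,e^{-s(r/4)^2/2}} .$$
The denominator is positive because $\theta_j$ lies almost surely in the support of its law, so the bound decays exponentially in $s$. Since $T_j$ grows linearly and $D_t^{-1}=e^{o(t)}$ by \eqref{eq:D}, the sequence $\xi_t=D_t^{-1}\nu_{T_j}(y_j<\theta_j-\rho\Delta_{\min})$ is summable.

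Let $i\ne j$. If $y\in\Theta_i$ and $y_j\ge\theta_j-\rho\Delta_{\min}$, then $y_i\ge\theta_i+(1-\rho)\Delta_i$. As $\hmu_{i,s}\le\theta_i+\rho\Delta_i$ for large $s$, this gives $g_t(y)\le Ce^{-(1-4\rho)\Delta_i^2T_i/2}$. Put $\Lambda_t=\max_{i\ne j}\Delta_i^2T_i(t)/2$. Since $N_t\le2K\Lambda_t/\Delta_{\min}^2$, inequality \eqref{eq:D} with a smaller value of $\rho$ yields $D_t^{-1}\le Ce^{\rho\Lambda_{t-1}}$. We arrive at
\begin{equation}\label{eq:up}
p_t(i)\le C\,h_{T_j}\exp\left(\rho\Lambda_{t-1}-(1-4\rho)\Delta_i^2T_i/2\right)+\xi_t .
\end{equation}

\step{Step 2: counting the pulls.}
Let $\phi_s=h_s(1+H_{s+1})^{-1-\rho}$. Comparison with an integral gives $\sum_s\phi_s\le1/\rho$, so
$$\E\sum_tp_t(j)\phi_{T_j}=\E\sum_t\one\{I_t=j\}\phi_{T_j}\le1/\rho .$$
As $\inf_tp_t(j)>0$ we get $\sum_t\phi_{T_j}<\infty$. Call round $t$ bad if $\Lambda_t>\Lambda_{t-1}\ge\frac{1+\rho}{1-5\rho}\log(1+H_{T_j+1})$. A pull of arm $i$ can increase $\Lambda$ only if $\Delta_i^2T_i/2\ge\Lambda_{t-1}-1/2$. Thus by \eqref{eq:up} the probability of a bad round, given $\cF_t$ and $\theta$, is at most $C\phi_{T_j}+K\xi_t$. By the conditional Borel--Cantelli lemma there are finitely many bad rounds. The increments of $\Lambda$ are at most $1/2$, so
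\begin{equation}\label{eq:pathup}
\Lambda_n\le\frac{1+\rho}{1-5\rho}\log(1+H_n)+C .
\end{equation}

In the other direction, let $\cI\subset[K]\setminus\{j\}$ and $S_t=\sum_{i\in\cI}T_i(t)$. The series $\sum_tp_t(\cI)e^{-\rho S_{t-1}}$ converges, because it has the same expectation as $\sum_t\one\{I_t\in\cI\}e^{-\rho S_{t-1}}\le1/(1-e^{-\rho})$. Keeping only the rounds $t\le n$ with $I_t=j$, we see that for $\kappa>0$,
\begin{equation}\label{eq:pathlow}
p_t(\cI)\ge C^{-1}h_{T_j}e^{-\kappa S_{t-1}}\ \text{ for all }t\quad\Longrightarrow\quad H_{T_j(n)}\le Ce^{(\kappa+\rho)S_n}\ \text{ for all }n.
\end{equation}
With $\cI=[K]\setminus\{j\}$ and \eqref{eq:low} this gives $H_n\le H_{T_j(n)}+N_n\le Ce^{(1/2+2\rho)N_n}$. Together with \eqref{eq:pathup}, it shows that $N_\infty$ and $H_\infty$ are finite or infinite together, and it gives the two asymptotic inequalities.

For a planted prior, Bayes' rule reads
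\begin{equation}\label{eq:planted}
p_t(i)\propto\frac{w_i}{M_i(T_i)},\qquad M_i(s)=\int\exp\left(s\delta(\mu^*-\hmu_{i,s})-s\delta^2/2\right)d\lambda_i(\delta).
\end{equation}
Moreover $h_s\le M_j(s)/w_j$, and $M_i(s)\le e^{s(\mu^*-\hmu_{i,s})^2/2}\le Ce^{(\Delta_i^2/2+\rho)s}$. Since $\inf_tp_t(j)>0$, we can apply \eqref{eq:pathlow} with $\cI=\{i\}$ and $\kappa=\Delta_i^2/2+\rho$. When $H_\infty=\infty$, \eqref{eq:pathup} shows that $H_{T_j(n)}\ge H_n-N_n\sim H_n$, and we obtain $\liminf_n T_i(n)/\log H_n\ge2/\Delta_i^2$.

\step{Step 3: the deterministic series.}
If $\sigma$ is a stopping time for the rewards of arm $j$ and $a_s\ge0$ are weights, then by the tower rule
\begin{equation}\label{eq:tower}
\E\sum_{s<\sigma}a_sh_s=\E\Big[\one\{i^*\ne j\}\sum_{s<\sigma}a_s\Big].
\end{equation}
Consider the weights $a_s=1$ and $a'_s=s\,\one\{s\in\{1,4,16,\dots\}\}$. For every $m\ge0$ they satisfy $(m-1)/3\le\sum_{s<m}a'_s\le4m/3$. Take either of the series $\sum a_sh_s$ and $\sum a'_sh_s$, and let $\sigma$ be the first index at which its partial sum exceeds $x$. Both sides of \eqref{eq:tower} are then at most $x$ for these weights, hence finite for the other weights. So the other series converges almost surely on $\{\sigma=\infty\}$. Letting $x\to\infty$, we find that $H_\infty<\infty$ if and only if $\sum_kf_k<\infty$, where $f_k=\min\{1,4^kh_{4^k}\}$.

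Under $\P_\theta$, $f_k$ is a function of $Z_k=2^k(\hmu_{j,4^k}-\theta_j)$. These variables are standard and jointly Gaussian, with correlations $2^{-|k-l|}$, and the series in \eqref{eq:series} is $\sum_k\E_\theta f_k$. If it converges then so does $\sum_kf_k$. Now the inequality of \citet{Geb41} states that square-integrable functions of two jointly Gaussian variables with correlation $r$ have correlation at most $|r|$. Therefore
$$\mathrm{Var}_\theta\sum_{k\le m}f_k\le3\sum_{k\le m}\mathrm{Var}_\theta f_k\le3\sum_{k\le m}\E_\theta f_k .$$
If the series diverges, Chebyshev's inequality gives $\sum_kf_k=\infty$ almost surely.
\end{proof}

Finitely many mistakes do not in general imply bounded regret. Take the uniform prior on $\theta=(1/2,1)$ and $\theta'=(1/2,0)$. Condition \eqref{eq:series} holds at $\theta$ and fails at $\theta'$, yet $\E_\theta N_n=2\E\sum_{t\le n}p_t(1)p_t(2)=\E_{\theta'}N_n\to\infty$. We will see that a known optimal mean excludes this behavior.

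\section{Prior-free regret bound in the BPR setting}\label{sec:bpr}
From now on the optimal mean is known. In this section the gaps are also bounded from below.

\begin{theorem}\label{th:bpr}
For every prior in the BPR setting and every $n$, Thompson Sampling satisfies
$$\mathrm{BR}_n\le422\;\E\sum_{i\ne i^*}\frac{1+\log(\Delta_i/\epsilon)}{\Delta_i}\le\frac{422\,(K-1)}{\epsilon}.$$
\end{theorem}

This is a bound on the Bayesian regret for all priors, whereas \citet{BL13} bound the individual regret for one prior. Step 1 below does not use $\epsilon$ and is also the main tool of the next section. It relies on fractional powers of posterior masses, which are classical in the study of posterior consistency \citep{Wal04}. Step 2 uses the symmetry between $\theta$ and $\theta^{(t)}$, as in \citet{RVR14}.

\begin{proof}
\step{Step 1: an inequality for two competing sets.}
Let $i\ne j$ and $a,b\in(0,1]$. Let $A\subset\Theta_j\cap\{\Delta_i\ge b\}$ and $B\subset\Theta_i\cap\{\Delta_j\ge a\}$. Let $\tau$ be a stopping time of $(\cF_t)$, and let $u,v>0$ satisfy $\pi(A)\le b^2u$ and $\P(\theta\in B,\tau<\infty)\le a^2v$. We claim that
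\begin{equation}\label{eq:pair}
\E\sum_{t\ge\tau}\pi_t(A)\pi_t(B)\le6\min(u,v)\left(2+\left|\log\frac uv\right|\right).
\end{equation}

For $\alpha\in(0,1)$ put $V_t=\pi_t(A)^{1-\alpha}\pi_t(B)^\alpha$. Condition on $\cF_t$ and $I_t$, and let $f_A$ and $f_B$ be the densities of the next reward given $\theta\in A$ and $\theta\in B$ respectively. Bayes' rule gives $\E[V_{t+1}\,|\,\cF_t,I_t]=V_t\int f_A^{1-\alpha}f_B^\alpha\le V_t$. If $I_t=i$, then the reward has mean $\mu^*$ on $B$ and at most $\mu^*-b$ on $A$, so by H\"older's inequality
\begin{align*}
\int f_A^{1-\alpha}f_B^\alpha&\le\left(\int e^{\alpha b(x-\mu^*)}f_A(x)\,dx\right)^{1-\alpha}\left(\int e^{-(1-\alpha)b(x-\mu^*)}f_B(x)\,dx\right)^{\alpha}\\
&\le\exp\left((1-\alpha)\Big(\frac{\alpha^2}2-\alpha\Big)b^2+\frac{\alpha(1-\alpha)^2}{2}b^2\right)=e^{-\alpha(1-\alpha)b^2/2}.
\end{align*}
In the same way the integral is at most $e^{-\alpha(1-\alpha)a^2/2}$ if $I_t=j$. We have $p_t(j)\ge\pi_t(A)$, $p_t(i)\ge\pi_t(B)$, and $1-e^{-y}\ge15y/16$ for $0\le y\le1/8$. Using the weighted AM--GM inequality in the second line,
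\begin{align*}
V_t-\E[V_{t+1}\,|\,\cF_t]&\ge\tfrac{15}{32}\,\alpha(1-\alpha)\,V_t\left(a^2\pi_t(A)+b^2\pi_t(B)\right)\\
&\ge\tfrac{15}{32}\,\alpha(1-\alpha)\,a^{2\alpha}b^{2(1-\alpha)}\,\pi_t(A)\pi_t(B).
\end{align*}
Sum over $t\ge\tau$. Since $\E[V_\tau\one\{\tau<\infty\}]\le(b^2u)^{1-\alpha}(a^2v)^\alpha$ by H\"older's inequality, we obtain
$$\E\sum_{t\ge\tau}\pi_t(A)\pi_t(B)\le\frac{32}{15}\cdot\frac{u^{1-\alpha}v^\alpha}{\alpha(1-\alpha)} .$$
If $u\le v$, take $\alpha=1/L$ with $L=2+\log(v/u)$. Then $u^{1-\alpha}v^\alpha=ue^{1-2\alpha}\le eu(1-\alpha)$, and the right-hand side is at most $\frac{32e}{15}uL\le6uL$. The case $v\le u$ is symmetric, and \eqref{eq:pair} follows.

\step{Step 2: symmetrization.}
Let $G=\Delta_{I_t}(\theta)$ be the regret of round $t$ and let $G'=\Delta_{i^*(\theta)}(\theta^{(t)})$. Given $\cF_t$, the parameters $\theta$ and $\theta^{(t)}$ are independent with the same law. Hence $(G,G')$ is exchangeable, and
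$$\E G\le\E\max(G,G')\le2\,\E\left[G\,\one\{G'\le G\}\right].$$
For $k\ge0$ let $b_k=2^k\epsilon$, $A_{jik}=\Theta_j\cap\{b_k\le\Delta_i<2b_k\}$ and $B_{ijk}=\bigcup_{l\le k}A_{ijl}$. The last display gives
$$\mathrm{BR}_n\le4\sum_{k:\,b_k\le1}b_k\sum_{(i,j):\,i\ne j}\E\sum_{t\ge1}\pi_t(A_{jik})\pi_t(B_{ijk}).$$
Apply \eqref{eq:pair} with $\tau=1$, $a=\epsilon$, $b=b_k$ and $b^2u=a^2v=\pi(A_{jik})+\pi(B_{ijk})$. Writing $m_k=\sum_{i\ne j}\pi(A_{jik})$ for the expected number of arms with a gap in $[b_k,2b_k)$, we get
$$\mathrm{BR}_n\le48\sum_k\frac{1+k\log2}{b_k}\Big(m_k+\sum_{l\le k}m_l\Big)\le48\,(3+2\log2)\sum_lm_l\,\frac{1+l\log2}{b_l}.$$
For $\Delta\in[b_l,2b_l)$ one has $(1+l\log2)/b_l\le2(1+\log(\Delta/\epsilon))/\Delta$, and $96(3+2\log2)\le422$. The second inequality of the theorem follows from $1+\log y\le y$.
\end{proof}

\section{Prior-dependent regret when only the optimal mean is known}\label{sec:rate}
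We now allow arbitrarily small gaps. With $k_n=\lceil\log_4n\rceil$, define
$$q_{j,k}=4^k\,\pi\big(0<\Delta_j\le2^{-k}\big),\qquad Q_j(n)=\sum_{k=0}^{k_n}q_{j,k},\qquad\Psi_j(n)=\sum_{k=0}^{k_n}q_{j,k}\log\frac{e\,Q_j(n)}{q_{j,k}} .$$
The effective horizon $\Psi_j(n)$ is nondecreasing in $n$. It equals $Q_j(n)(1+\mathrm{Ent})$, where $\mathrm{Ent}$ is the Shannon entropy of the weights $q_{j,k}/Q_j(n)$.

\begin{theorem}\label{th:rate}
Let $\pi$ be any prior with a known optimal mean. For almost every $\theta$ the following holds, with $j=i^*(\theta)$. If $\Psi_j$ is bounded, then $\sup_nR_n(\theta)<\infty$. Otherwise $\P_\theta(N_\infty=\infty)=1$ and
$$2\Delta_{\min}\le\liminf_{n\to\infty}\frac{R_n(\theta)}{\log\Psi_j(n)}\le\limsup_{n\to\infty}\frac{R_n(\theta)}{\log\Psi_j(n)}\le\sum_{i\ne j}\frac2{\Delta_i}.$$
For a planted prior the ratio converges to the right-hand side. Moreover, if $\theta$ is an atom of mass $p$, then for all $n$,
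$$R_n(\theta)\le\sum_{i\ne j}\frac{45+4\log\left(1+4\Delta_i^2\Psi_j(n)/p\right)}{\Delta_i}.$$
\end{theorem}

When $K=2$ every prior with a known optimal mean is planted. For other priors with $K\ge3$ the theorem gives the order of growth but does not identify the constant. The last bound is logarithmic in $1/p$, whereas with an unknown optimal mean the regret at an atom can be of order $1/(p\Delta)$ \citep{LL16}. \citet{Zha22} obtained a logarithmic dependence on the prior mass, in bounds growing like $\sqrt n$, by modifying the posterior.

As an example, take a planted prior with $\lambda_j((0,\delta])\asymp\delta^a$, so that $q_{j,k}\asymp2^{(2-a)k}$. The regret is bounded if $a>2$. Otherwise $\Psi_j(n)\asymp n^{1-a/2}$ for $a<2$ and $\Psi_j(n)\asymp\log n\cdot\log\log n$ for $a=2$, and thus
$$R_n(\theta)\sim\Big(1-\frac a2\Big)\sum_{i\ne j}\frac{2\log n}{\Delta_i}\quad(0<a<2),\qquad R_n(\theta)\sim\sum_{i\ne j}\frac{2\log\log n}{\Delta_i}\quad(a=2).$$
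With a flat prior and $\epsilon=0$, knowing $\mu^*$ therefore saves Thompson Sampling only a factor $2$.

The entropy in $\Psi_j$ is analogous to the gap entropy of best-arm identification \citep{CLQ17,AKL26}. Step 3 below adapts the lower bound for sequential tests in [Lemma 4.1, \citet{CLQ17}], which refines an idea of \citet{Far64}. We need it for a finite horizon and for tests of any level, so we give the full argument.

\begin{proof}
Fix $j$ and drop it from the notation $q_k$, $Q$, $\Psi$, $H_n$. The first two steps give the upper bounds and the last two give the lower bounds.

\step{Step 1: pulls before and after a sequential test.}
Let $i\ne j$, $b\in(0,1]$, $A\subset\Theta_j\cap\{\Delta_i\ge b\}$, and let $u>0$ satisfy $\pi(A)\le b^2u$. For $x>1$ define
$$\sigma_x=\min\left\{s\ge1:\ sb(\mu^*-\hmu_{i,s})-sb^2/2\ge\log x\right\}.$$
Let $\tau$ be the first round $t$ with $T_i(t-1)\ge\sigma_x$, and let $Y(n,x)=\sum_{t=\tau}^n\one\{I_t=i\}$. Then $T_i(n)\le\sigma_x+Y(n,x)$.

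Let $\theta\in A$ and $\rho\in(0,1]$. If $s>2(1+\rho)\log(x)/b^2$, the event $\sigma_x>s$ forces $\hmu_{i,s}-\theta_i>\rho b/4$, which has probability at most $e^{-s\rho^2b^2/32}$. Summing over $s$,
\begin{equation}\label{eq:sigma}
\E_\theta\,\sigma_x\le\frac{2(1+\rho)\log x+33/\rho^2}{b^2}.
\end{equation}
On the other hand, for $\theta\in\Theta_i$ the maximal inequality for nonnegative supermartingales gives $\P_\theta(\tau<\infty)\le\P_\theta(\sigma_x<\infty)\le1/x$.

We turn to $\E[Y(n,x)\one_A(\theta)]=\E\sum_{t=\tau}^n\pi_t(A)\pi_t(\Theta_i)$, assuming that $z:=4\Psi(n)/(xu)\le1$. Split $\Theta_i$ into the cells
$$B_k=\Theta_i\cap\{2^{-k-1}<\Delta_j\le2^{-k}\}\quad(0\le k<k_n),\qquad B_{k_n}=\Theta_i\cap\{\Delta_j\le2^{-k_n}\}.$$
Let $v_k=4q_k/x$ and $v=\sum_{k\le k_n}v_k$, so that $v\le uz\le u$. For $k<k_n$, inequality \eqref{eq:pair} with $a=2^{-k-1}$ bounds the contribution of $B_k$ by $6v_k(2+\log(u/v_k))$. The last cell obeys the same bound, since it contributes at most $n\,\P(\theta\in B_{k_n},\tau<\infty)\le q_{k_n}/x$. Now
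$$\sum_{k\le k_n}v_k\Big(2+\log\frac u{v_k}\Big)=\sum_{k\le k_n}v_k\log\frac{ev}{v_k}+v\log\frac{eu}v\le uz+uz\log\frac ez\le2u\sqrt z,$$
where we used that $y\mapsto y\log(eu/y)$ increases on $[0,u]$. Thus
\begin{equation}\label{eq:Y}
\E\left[Y(n,x)\one_A(\theta)\right]\le24\sqrt{u\Psi(n)/x}\qquad\text{whenever }x\ge4\Psi(n)/u .
\end{equation}
Taking $x=1+4\Psi(n)/u$ and $\rho=1$ in \eqref{eq:sigma} and \eqref{eq:Y} yields
\begin{equation}\label{eq:local}
\E\left[T_i(n)\one_A(\theta)\right]\le u\left(45+4\log\left(1+4\Psi(n)/u\right)\right).
\end{equation}
The bound for an atom is the case $A=\{\theta\}$, $b=\Delta_i$, $u=p/\Delta_i^2$.

\step{Step 2: from averages to individual instances.}
Fix rationals $b,\rho\in(0,1]$, and take $A=\Theta_j\cap\{\Delta_i\ge b\}$ and $u=4/b^2$. For $m\ge1$ let $x_m=e^{(1+\rho)m}$ and $Y_m=\sup\{Y(n,x_m):\Psi(n)\le e^m\}$. By \eqref{eq:Y} and monotone convergence, $\E[Y_m\one_A(\theta)]\le48e^{-\rho m/2}/b$. Hence $c(\theta)=\sum_m\E_\theta Y_m$ is finite for almost every $\theta\in A$. Given $n$, choose $m=\lceil\log(1+\Psi(n))\rceil$. By \eqref{eq:sigma},
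$$\E_\theta T_i(n)\le\frac{2(1+\rho)^2\big(1+\log(1+\Psi(n))\big)+33/\rho^2}{b^2}+c(\theta).$$
This is bounded if $\Psi$ is. Otherwise, divide by $\log\Psi(n)$ and let $n\to\infty$, and then let $\rho\downarrow0$ and $b\uparrow\Delta_i$, to obtain the claimed upper limit.

\step{Step 3: $H_n$ is unlikely to be much smaller than $\Psi(n)$.}
Let $\P^\delta$ be the law under which the rewards of arm $j$ are i.i.d. $\cN(\mu^*-\delta,1)$. We show that for each $\beta\in(0,1)$ there is a constant $C_\beta$ such that for all $x>0$ and $n\ge1$,
\begin{equation}\label{eq:kraft}
\P^0(H_n\le x)\ge\beta\quad\Longrightarrow\quad\Psi(n)\le C_\beta\,x .
\end{equation}
Let $\sigma=n\wedge\min\{s\ge0:H_{s+1}>x\}$. This is a stopping time with $H_\sigma\le x$ and $\P^0(\sigma=n)\ge\beta$. By \eqref{eq:tower},
\begin{equation}\label{eq:cost}
\E\left[\sigma\,\one\{i^*\ne j\}\right]\le x .
\end{equation}
If an event $E$ depends only on the first $s$ rewards, the Cauchy--Schwarz inequality applied to the likelihood ratio gives
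\begin{equation}\label{eq:cs}
\P^0(E)^2\le e^{s\delta^2}\P^\delta(E),\qquad\P^\delta(E)^2\le e^{s\delta^2}\P^0(E).
\end{equation}
Put $\gamma=\beta^2/4$, and for $0\le k\le k_n$ define
$$c_k=\frac{2}{\gamma\,4^k}\inf_{0<\delta\le2^{-k}}\E^\delta\sigma .$$
Since $4^{k-1}<n$, the first inequality in \eqref{eq:cs} shows that $\P^\delta(\sigma>4^{k-1})\ge\beta^2e^{-1/4}\ge2\gamma$ for all $\delta\le2^{-k}$. In particular $c_k\ge1$.

Suppose that $c_k<2m$ for an integer $m\ge1$. By Markov's inequality some $\delta\le2^{-k}$ has $\P^\delta(\sigma>m4^k)<\gamma$. Then $\P^\delta(4^{k-1}<\sigma\le m4^k)\ge\gamma$, and the second inequality in \eqref{eq:cs} gives
$$\P^0\left(4^{k-1}<\sigma\le m4^k\right)\ge\gamma^2e^{-m}.$$
A given number lies in at most $2+\log_4m\le2m$ of the intervals $(4^{k-1},m4^k]$. So at most $2me^m/\gamma^2$ indices $k$ have $c_k<2m$, and
$$\sum_{k\le k_n}e^{-c_k}\le\sum_{m\ge1}\frac{2me^m}{\gamma^2}\,e^{-2(m-1)}\le\frac{14}{\gamma^2}.$$
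Set $\bar c_l=\min_{l\le k\le k_n}(c_k+k-l)$. Then $\bar c_l\ge1$ and $\sum_le^{-\bar c_l}\le\frac e{e-1}\sum_ke^{-c_k}\le23/\gamma^2$. For $\delta\in(0,1]$, let $k\le k_n$ be the largest index with $\delta\le2^{-k}$. We have
$$\sum_{l\le k_n}4^l\,\bar c_l\,\one\{\delta\le2^{-l}\}\le\sum_{l\le k}4^l(c_k+k-l)\le4^k\Big(\frac43c_k+\frac49\Big)\le\frac4\gamma\,\E^\delta\sigma .$$
Substitute $\delta=\Delta_j(\theta)$ and integrate over $\Theta\setminus\Theta_j$. By \eqref{eq:cost} this gives $\sum_lq_l\bar c_l\le4x/\gamma$. Finally, Jensen's inequality gives $\sum_lq_l\log(Q(n)e^{-\bar c_l}/q_l)\le Q(n)\log(23/\gamma^2)$, and $Q(n)\le\sum_lq_l\bar c_l$. Therefore
$$\Psi(n)\le\Big(2+\log\frac{23}{\gamma^2}\Big)\sum_lq_l\bar c_l\le\Big(2+\log\frac{23}{\gamma^2}\Big)\frac{4x}{\gamma},$$
which is \eqref{eq:kraft}.

\step{Step 4: the lower bounds.}
Suppose that $\Psi(n)\to\infty$ and let $\theta\in\Theta_j$, so that the rewards of arm $j$ have law $\P^0$. For $\rho\in(0,1)$, \eqref{eq:kraft} implies that $\P_\theta(H_n\le\Psi(n)^{1-\rho})\to0$. In particular $H_\infty=\infty$ almost surely, and for almost every such $\theta$ we are in the second case of Theorem \ref{th:01}. It follows that $N_\infty=\infty$, and that $N_n\ge2(1-2\rho)\log\Psi(n)$ with probability tending to one. For a planted prior we likewise get $T_i(n)\ge2(1-2\rho)\Delta_i^{-2}\log\Psi(n)$ with probability tending to one. It remains to take expectations and let $\rho\downarrow0$.
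\end{proof}

\section{The entropy test and the role of variance inflation}\label{sec:test}
We can now characterize the priors under which the regret is bounded.

\begin{theorem}\label{th:test}
For any prior with a known optimal mean the following are equivalent.
\begin{enumerate}
\item[(a)] Thompson Sampling has $\sup_nR_n(\theta)<\infty$ for almost every $\theta$.
\item[(b)] Thompson Sampling has $N_\infty<\infty$ almost surely.
\item[(c)] Thompson Sampling has $\E N_\infty<\infty$.
\item[(d)] Some policy has $\E N_\infty<\infty$.
\item[(e)] The distribution of the smallest gap passes the test \eqref{eq:test}.
\end{enumerate}
\end{theorem}

The implication from (a) to (c) fails for other policies. The one in \citet{GMS19} has bounded regret at every instance, while by the theorem its expected number of mistakes is infinite under any prior that fails the test.

Here is an informal explanation of the logarithm in \eqref{eq:test}. Gaps of size $2^{-k}$ contribute to $H_{j,\infty}$ roughly $q_{j,k}$ times the maximum of a likelihood ratio martingale, and that maximum has a tail of order $1/x$. Entropy is the classical condition for summing variables with such tails, see \citet{SW69}.

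\begin{proof}
\step{Step 1: the test says that every $\Psi_j$ is bounded.}
Let $\psi(z)=z\log(e+1/z)$. This function is increasing and $\psi(z)/z$ is decreasing, so $\psi$ is subadditive. Put $r_k=4^kF(2^{-k})$. The integral in \eqref{eq:test} is $\int_0^1\psi(F(\delta)/\delta^2)\,d\delta/\delta$, and $r_{k+1}/4\le F(\delta)/\delta^2\le4r_k$ on $[2^{-k-1},2^{-k}]$. Hence (e) is equivalent to $\sum_k\psi(r_k)<\infty$. Since $\max_jq_{j,k}\le r_k\le\sum_jq_{j,k}$, this holds if and only if $\sum_k\psi(q_{j,k})<\infty$ for all $j$. Finally $\sum_k\psi(q_{j,k})<\infty$ if and only if $\Psi_j$ is bounded. Indeed either condition implies $Q_j(\infty)<\infty$, and then $\log(eQ_j(\infty)/q_{j,k})$ and $\log(e+1/q_{j,k})$ are within constant factors of each other.

\step{Step 2: the implications.}
Clearly (c) implies (a) and (d), and (a) implies (b). Since every $\Theta_j$ has positive mass, (b) implies (e) by Theorem \ref{th:rate} and Step 1.

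Assume (e). Apply \eqref{eq:local} to $A=\Theta_j\cap\{2^{-k-1}<\Delta_i\le2^{-k}\}$, with $b=2^{-k-1}$ and $u=4q_{i,k}$, and sum over $k$. This gives
$$\E\left[T_i(\infty)\one\{i^*=j\}\right]\le\sum_k4q_{i,k}\left(45+4\log\Big(1+\frac{\Psi_j(\infty)}{q_{i,k}}\Big)\right)<\infty$$
for all $i\ne j$, which is (c).

Assume (d) and run the policy in question. Then
$$\E\sum_t\one\{I_t=j\}\big(1-\pi_t(\Theta_j)\big)=\E\left[T_j(\infty)\one\{i^*\ne j\}\right]<\infty .$$
On $\{i^*=j\}$ this policy pulls the other arms finitely often, so \eqref{eq:low} gives $H_{j,\infty}<\infty$ almost surely. But $H_{j,\infty}$ depends only on the rewards of arm $j$ and not on the policy. Theorem \ref{th:01} now gives (b).
\end{proof}

We finish with the policy that computes its posterior as if the variance were $1/\eta$, for some $\eta\in(0,1)$. The choice made in \citet{BL13} is $\eta=2/3$.

\begin{theorem}\label{th:infl}
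Let $\pi$ be a planted prior with $\E\Delta_{\min}^{-2}<\infty$. For every $\eta\in(0,1)$, Thompson Sampling with variance $1/\eta$ has $\sup_nR_n(\theta)<\infty$ for almost every $\theta$.
\end{theorem}

To compare with Theorem \ref{th:test}, suppose that for all $i$, as $\delta\to0$,
$$\lambda_i((0,\delta])\asymp\frac{\delta^2}{\log(1/\delta)\,(\log\log(1/\delta))^c}.$$
Then $\E\Delta_{\min}^{-2}$ is finite when $c>1$, while \eqref{eq:test} requires $c>2$. For $1<c<2$ any amount of inflation gives bounded regret. In contrast $\Psi_j(n)\asymp(\log\log n)^{2-c}$, so exact Thompson Sampling has $R_n(\theta)\sim(2-c)\sum_{i\ne i^*}\frac2{\Delta_i}\log\log\log n$.

\begin{proof}
The policy is given by \eqref{eq:planted} with the exponent in $M_i(s)$ multiplied by $\eta$. Let $j=i^*(\theta)$ and $i\ne j$. For almost every $\theta$ there is $d>0$ with $\lambda_i([d,\Delta_i])>0$. If $\mu^*-\hmu_{i,s}\ge3\Delta_i/4$, then $M_i(s)\ge\lambda_i([d,\Delta_i])\,e^{\eta sd\Delta_i/4}$, which exceeds $1$ for large $s$. The Gaussian tail bound thus gives $\sum_s\P_\theta(M_i(s)<1)<\infty$. In a round with $M_i(T_i(t-1))\ge1$ one has $p_t(i)\le\frac{w_i}{w_j}p_t(j)M_j(T_j(t-1))$. Consequently
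$$\E_\theta T_i(\infty)\le\sum_{s\ge0}\P_\theta\big(M_i(s)<1\big)+\frac{w_i}{w_j}\sum_{s\ge0}\E_\theta M_j(s).$$
The last series is finite because
$$\sum_{s\ge0}\E_\theta M_j(s)=\int\sum_{s\ge0}e^{-\eta(1-\eta)s\delta^2/2}\,d\lambda_j(\delta)\le1+\frac{2}{\eta(1-\eta)}\int\frac{d\lambda_j(\delta)}{\delta^2},$$
and $(1-w_j)\int\delta^{-2}d\lambda_j(\delta)\le\E\Delta_{\min}^{-2}$.
\end{proof}

\end{document}
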